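\documentclass[11pt,letterpaper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\OP}{\mathcal O_{\mathbb P}}
\newcommand{\oP}{o_{\mathbb P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dto}{\overset{d}{\longrightarrow}}

\title[A short proof for extreme conditional risk estimators]{A Short Proof of Asymptotic Normality for Extreme Conditional Risk Estimators with a Functional Covariate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

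\begin{abstract}
Chaouch and Bouchentouf estimate extreme conditional Value-at-Risk and Expected Shortfall from the residuals of a functional location--scale regression, and state a central limit theorem for both estimators. We give a short proof of this theorem. The regression has to be controlled only at the observed curves and at the target curve. A single exponential bound achieves this: in a product of martingale factors, the factor at time $t$ is exchanged for the normalized indicator of a small ball around the $t$-th curve. No covering argument or uniform convergence theorem is needed. One hypothesis of the original statement can never hold, and we do not use it. In its place we impose a rate condition that follows from the other original hypotheses, can be met for every tail index below $1/2$, and has the best possible exponent.
\end{abstract}

\maketitle

\section{Introduction}

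Risk managers need Value-at-Risk (VaR) and Expected Shortfall (ES) at levels where few losses, or none, have been recorded, and they need them given the current state of the market. A common method has two stages. The conditional mean and volatility are estimated first, and the tail of the standardized residuals is then extrapolated. To justify confidence intervals, one must show that the first stage does not disturb the limit law of the second.

Earlier work differs mainly in the first stage. \citet{MF} use a parametric volatility filter. \citet{MYT} use local linear regression on a strongly mixing vector covariate, and \citet{ADDGU} treat a nonparametric model with deterministic design. \citet{GSU} give a general condition on the residuals under which their largest order statistics can replace those of the innovations.

For covariates that are curves, \citet{LL} study kernel regression with ergodic data, \citet{Ch} studies volatility estimation, and \citet{BFV} introduce the local linear smoother used below. \citet{CB}, henceforth CB, join this theory to the estimators of \citet{Hill} and \citet{We}. Their main result, Theorem~4.6, is the asymptotic normality of the resulting conditional VaR and ES estimators. Their proof, the only one we know, passes through eight lemmas and four intermediate theorems. Most of it concerns almost sure rates, uniform over a class of curves, and relies on covering, truncation and a martingale Bernstein inequality.

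We prove the theorem from one estimate for kernel averages at the observed curves. The obstacle to such an estimate is that the curve $X_t$ may depend on earlier innovations, so a sum that is a martingale at each fixed $x$ need not be one at $x=X_t$. We take the exponential supermartingale at a fixed $x$, exchange its $t$-th factor for a normalized indicator that $X_t$ is near $x$, and integrate over $x$. The expectation stays at most one, and Markov's inequality finishes the argument. The same estimate handles the design, the mean and the variance, for both the local constant and the local linear smoother. The rest is a comparison of order statistics and a textbook calculation for independent variables.

Several ingredients are borrowed. Integrating exponential supermartingales is the method of mixtures \citep{Ro}, and its use in place of a union bound is familiar from PAC-Bayesian analysis \citep{SLCSA,vE}. Truncating inside the exponent follows \citet{Ca}. The comparison of order statistics comes from \citet{GSU}, and we reprove it. Our contribution is the exchange of one factor, which lets the conditional small ball assumption do the work of an entropy condition, and the short proof that results.

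The original statement also needs a correction. It requires a divergent series to converge, so as printed it is vacuous. We prove its conclusion under hypotheses that can be satisfied, and we derive these from the hypotheses of CB without using the series. Two examples show that the condition containing the series cannot be discarded without replacement.

\subsection*{Layout of the paper}
Sections~\ref{sec:model} and~\ref{sec:est} recall the model and the estimators. Section~\ref{sec:main} states the theorem and compares its hypotheses with those of CB, and Section~\ref{sec:concl} gives closing comments. The whole proof of the theorem consists of Appendix~A and the first part of Appendix~B.

\subsection*{Notation}
The letters $c$ and $C$ stand for positive constants that may vary between occurrences. Limits are taken as $n\to\infty$ unless stated otherwise. The order statistics of $\xi_1,\dots,\xi_n$ are $\xi_{1:n}\le\dots\le\xi_{n:n}$, and $a\wedge b=\min(a,b)$.

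\section{Functional location--scale model}\label{sec:model}

\subsection{The model}
Let $(X_t,Y_t)_{t\ge1}$ be a stationary process in $\mathcal E\times\mathbb R$. The space $\mathcal E$ carries a measurable semi-metric (pseudo-metric) $d$, with open balls $B(x,r)$. Let $\F_t$ be generated by the first $t$ pairs, and put $\E_t=\E(\,\cdot\mid\F_t)$. Write $P$ for the law of $X_t$, and $\nu_t$ for its conditional law given $\F_{t-1}$. The model is
\[
Y_t=m(X_t)+\sigma(X_t)\eps_t,\qquad U=\sigma^2 .
\]
The $\eps_t$ are copies of a variable $\eps$ with mean $0$ and variance $1$, and $\eps_t$ is independent of $(\F_{t-1},X_t)$. Later covariates may depend on $\eps_t$. Let $\mu_\tau(\eps)$ be the $\tau$-quantile of $\eps$, and set $Q(z)=\mu_{1-1/z}(\eps)$.

\begin{assumption}[Innovations]\label{A}
We have $\E|\eps|^{2\chi}<\infty$ for some $\chi>1$. There are $\gamma\in(0,1/2)$, $\rho<0$ and a function $A(z)\to0$ of constant sign such that
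\[
\lim_{z\to\infty}\frac1{A(z)}\Bigl\{\frac{Q(vz)}{Q(z)}-v^\gamma\Bigr\}=v^\gamma\,\frac{v^\rho-1}{\rho},\qquad v>0 .
\]
\end{assumption}

\subsection{Extreme conditional risk measures}
With $\mathrm{ES}_\tau(\eps)=(1-\tau)^{-1}\int_\tau^1\mu_u(\eps)\,du$, the conditional VaR and ES at $x$ are
\[
\mu_\tau(x)=m(x)+\sigma(x)\mu_\tau(\eps),\qquad
\mathrm{CES}_\tau(x)=m(x)+\sigma(x)\mathrm{ES}_\tau(\eps).
\]

\section{Estimation}\label{sec:est}

\subsection{Conditional mean and variance}
Fix a kernel $K$, a bandwidth $h=h_n$ and a measurable locating function $\beta:\mathcal E^2\to\mathbb R$, which CB denote by $\rho(\cdot,\cdot)$. Let $N=n\phi(h)$, where $\phi$ is the small ball function of Assumption~\ref{C} below. For $j=0,1,2$, put
\[
g_j(x,z)=K\Bigl(\frac{d(x,z)}h\Bigr)\Bigl(\frac{\beta(z,x)}h\Bigr)^{j},
\qquad S_j(x)=\frac1N\sum_{s=1}^n g_j(x,X_s).
\]
The local constant ($l=0$) and local linear ($l=1$) weights are
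\begin{equation}\label{weights}
w_s(x)=\frac{a_0\,g_0(x,X_s)+a_1\,g_1(x,X_s)}{N},\qquad
(a_0,a_1)=\begin{cases}(1/S_0,\,0),&l=0,\\ (S_2,\,-S_1)/(S_0S_2-S_1^2),&l=1,\end{cases}
\end{equation}
with $S_j=S_j(x)$. They sum to one and do not depend on the normalization $N$. For $l=0$ we take $\beta=0$. The estimators of CB are
\[
m_n(x)=\sum_{s=1}^n w_s(x)Y_s,\qquad
U_n(x)=\sum_{s=1}^n w_s(x)\{Y_s-m_n(X_s)\}^2,\qquad \sigma_n=\sqrt{U_n}.
\]

\subsection{Extreme conditional VaR and ES}
For levels $\alpha_n<\tau_n<1$, set
\[
k=\lfloor n(1-\alpha_n)\rfloor,\qquad z_n=\frac1{1-\alpha_n},\qquad
\kappa_n=\frac{1-\alpha_n}{1-\tau_n},\qquad v_n=\frac{\sqrt{n(1-\alpha_n)}}{\log\kappa_n}.
\]
From the residuals $\widehat\eps_t=\{Y_t-m_n(X_t)\}/\sigma_n(X_t)$, form
\[
\widehat\gamma=\frac1k\sum_{j=1}^k\log\frac{\widehat\eps_{n-j+1:n}}{\widehat\eps_{n-k:n}},\qquad
\widehat\mu_{\tau_n}(\eps)=\kappa_n^{\widehat\gamma}\,\widehat\eps_{n-k:n},\qquad
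\widehat{\mathrm{ES}}_{\tau_n}(\eps)=\frac{\widehat\mu_{\tau_n}(\eps)}{1-\widehat\gamma},
\]
and then
\[
\widehat\mu_{\tau_n}(x)=m_n(x)+\sigma_n(x)\widehat\mu_{\tau_n}(\eps),\qquad
\widehat{\mathrm{CES}}_{\tau_n}(x)=m_n(x)+\sigma_n(x)\widehat{\mathrm{ES}}_{\tau_n}(\eps).
\]
The proof shows that, for fixed $x$, these quantities are well defined with probability tending to one. Their values on the complementary event do not matter.

\section{Main results}\label{sec:main}

\subsection{Assumptions}
The predictable counterpart of $S_j$ is
\[
\overline S_j(x)=\frac1N\sum_{s=1}^n\int g_j(x,z)\,\nu_s(dz).
\]

\begin{assumption}[Regularity]\label{B}
The kernel $K$ is nonnegative and Lipschitz, and vanishes outside $(-1,1)$. For all $x,x',z$,
\[
|\beta(z,x)|\le Cd(z,x),\qquad |\beta(z,x)-\beta(z,x')|\le Cd(x,x').
\]
The functions $m$ and $U$ are H\"older with exponents $b_1,b_2>0$, and $c\le\sigma\le C$. We put $b=b_1\wedge b_2$.
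\end{assumption}

\begin{assumption}[Small balls]\label{C}
There are numbers $\phi(r)>0$ and $\F_{t-1}$-measurable variables $\phi_t(r)>0$ such that $P(B(x,r))\ge\phi(r)$ and $\nu_t(B(x,r))\le\phi_t(r)$ for all $x$ and $r>0$. With $\eta=h/n$,
\[
\sum_{t=1}^n\phi_t(h)=\OP(N),\qquad \max_{t\le n}\frac{\phi_t(\eta)}{\phi(\eta)}=\OP(n^C).
\]
\end{assumption}

\begin{assumption}[Nondegenerate design]\label{D}
With probability tending to one, $\inf_x\overline S_0(x)\ge c$ if $l=0$, and $\inf_x(\overline S_0\overline S_2-\overline S_1^{\,2})(x)\ge c$ if $l=1$.
\end{assumption}

\subsection*{Discussion of the assumptions}
\noindent\emph{Small balls.} CB require $\sum_t\phi_t(r)\sim n\phi(r)$. Assumption~\ref{C} keeps only an upper bound at two radii, and allows any polynomial loss at the smaller one. That second bound also holds, whatever the dependence, if balls of radius $h/n$ have mass $\phi(h/n)$ and polynomially many of them cover $\mathcal E$: take $\phi_t(\eta)=1$. Thus it is also implied by an entropy bound at the scale used in the proofs of CB.

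\smallskip
\noindent\emph{A dependent example.} Let $\beta(z,x)=\langle\theta,z-x\rangle$ and $d=|\beta|$, where the index $\langle\theta,x\rangle$ ranges over $[0,1]$, and let $K$ be the Epanechnikov kernel. Suppose that the density of $\langle\theta,X_t\rangle$ given $\F_{t-1}$ lies between two positive constants. Then $\phi(r)$ and $\phi_t(r)$ can be taken of order $r$. The matrix $(\overline S_{i+j})_{0\le i,j\le l}$ dominates a fixed multiple of its value for the uniform density. Hence Assumptions~\ref{C} and~\ref{D} hold.

\subsection{Weak convergence of extreme conditional VaR and ES}

\begin{thm}\label{main}
Let $l\in\{0,1\}$ and $x_0\in\mathcal E$, and let Assumptions~\ref{A}--\ref{D} hold. Suppose that
\begin{equation}\label{levels}
\alpha_n\to1,\quad k\to\infty,\quad \sqrt k\,A(z_n)\to\lambda\in\mathbb R,\quad \kappa_n\to\infty,\quad v_n\to\infty,
\end{equation}
and that
\begin{equation}\label{rate}
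\sqrt k\,r_n\to0,\qquad\text{where}\quad r_n=h^b+\sqrt{\frac{\log n}{N}}+\frac{n^{1/\chi}\log n}{N}.
\end{equation}
Then each of
\[
\sqrt k\,(\widehat\gamma-\gamma),\qquad
v_n\Bigl(\frac{\widehat\mu_{\tau_n}(x_0)}{\mu_{\tau_n}(x_0)}-1\Bigr),\qquad
v_n\Bigl(\frac{\widehat{\mathrm{CES}}_{\tau_n}(x_0)}{\mathrm{CES}_{\tau_n}(x_0)}-1\Bigr)
\]
converges in distribution to $\mathcal N\bigl(\lambda/(1-\rho),\gamma^2\bigr)$, and any two of them differ by $\oP(1)$.
\end{thm}

In the dependent example, take $h=n^{-a}$ with $0<a<1-1/\chi$, let $k$ be a sufficiently small power of $n$, and let $\kappa_n=k$. Then \eqref{levels} and \eqref{rate} hold. The hypotheses can therefore be met for every $\gamma\in(0,1/2)$.

\subsection{Comparison with the original statement}\label{sec:compare}
Condition \eqref{levels} and the first two terms of \eqref{rate} are conditions of CB. The third term replaces their condition (4.1), which reads
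\begin{equation}\label{CB41}
\text{(a)}\ \ \ell_n^2\log J_n=o(\log n),\qquad\qquad \text{(b)}\ \ \sum_n n^{-1/\ell_n^2}<\infty .
\end{equation}
Here $J_n$ is the covering number, at a radius $o(h)$, of a set $\mathcal C$ of full measure, and
\begin{equation}\label{ell}
\ell_n^{\chi-1}=\frac{\log n}{\lambda_n\,(Nh^2)^{(\chi-1)/\chi}}\to\infty
\end{equation}
for a positive sequence $\lambda_n\to0$. The terms in (b) eventually exceed $1/n$, so (b) never holds.

Some hypotheses of CB are written loosely, and we read them as follows. The independence of $\eps_t$ is as in Section~\ref{sec:model}, which is how their martingale arguments use it. Their $\varrho$ is the semi-metric $d$, as in their Section~4. The limit in their Assumption~3(iii) is taken as $r\to0$ and $n\to\infty$. Their Lipschitz condition 5(ii) applies to the evaluation point, as in their Appendix~A. Their Assumptions~7(ii)--(iii) hold uniformly in $x$ and have their usual meaning, the first after integration by parts:
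\begin{equation}\label{CB7}
\begin{gathered}
\int \frac{d(x,z)^2}{h^2}\,g_0(x,z)\,P(dz)\ge c\,\phi(h),\\
r\int_{B(x,r)}\beta(z,x)\,P(dz)=o\Bigl(\int_{B(x,r)}\beta(z,x)^2P(dz)\Bigr)\quad\text{as }r\to0 .
\end{gathered}
\end{equation}

\begin{prop}\label{implies}
The hypotheses of Theorem~4.6 of CB, with \textup{\eqref{CB41}(b)} left out, imply those of Theorem~\ref{main}.
\end{prop}

\begin{rem}
Theorem~\ref{main} therefore contains the theorem of CB. We do not claim that leaving out (b) makes their remaining hypotheses compatible. Part (a) is itself very restrictive: the proof shows that it forces $\phi(h)=n^{-o(1)}$ and $\chi>3$. Whenever $\phi(h)=n^{-o(1)}$ and $\chi>2$, the third term of \eqref{rate} imposes no restriction.
\end{rem}

In general the third term is needed. Take $l=0$, $m=0$, $\sigma=1$, the Epanechnikov kernel and $\alpha_n=1-k/n$. Let the covariates be i.i.d.\ and independent of the innovations. Let $\eps$ be symmetric with $Q(z)=cz^\gamma(1+z^\rho)$ for large $z$, where $|\rho|$ is large enough that $\lambda=0$ below. Any $\chi\in(1,1/(2\gamma))$ is then admissible.

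\begin{prop}\label{sharp}
In both of the following cases, with $0<a<1$, every hypothesis of Theorem~\ref{main} holds except possibly the one on the third term of \eqref{rate}.
\begin{itemize}
\item[(i)] Let $X_t$ be uniform on a circle, $h=n^{a-1}$, $k=\lfloor\log n\rfloor$, and $\kappa_n=k$ or $\kappa_n=k^2$. The theorem applies if $a>2\gamma$. If $a<2\gamma$, the VaR limit fails for at least one of the two choices of $\kappa_n$.
\item[(ii)] Let $X_t$ be uniform on $\{0,1\}$, $\gamma>1/4$, $h=1/n$ and $\kappa_n=k=\lfloor n^a\rfloor$. The theorem applies if $a<2-4\gamma$. If $a>2-4\gamma$, the VaR limit fails for at least one $x_0\in\{0,1\}$.
\end{itemize}
\end{prop}

Thus $n^{1/\chi}$ in \eqref{rate} cannot be replaced by $n^s$ with $s<2\gamma$. For $\gamma>1/4$, a restriction of this kind is needed even when the covering numbers are bounded.

\section{Conclusion}\label{sec:concl}

The tail estimators see the regression only through its values at $n+1$ curves. The conditional small ball probabilities are enough to control these values, even when the curves depend on past returns. The almost sure uniform rates stated by CB are thus unnecessary for the limit theorem, and we make no claim about them.

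\section*{Proofs}
\section*{Appendix A: Preliminary results}

Throughout this appendix the hypotheses of Theorem~\ref{main} hold, $n$ is large, and $\mathcal X=\{x_0,X_1,\dots,X_n\}$. Assumption~\ref{B} gives
\begin{equation}\label{g}
|g_j(x,z)|\le Cg_0(x,z)\le C\mathbf 1_{\{d(x,z)<h\}},\qquad
|g_j(x,z)-g_j(x',z)|\le C/n\quad\text{if }d(x,x')<\eta .
\end{equation}
For the second bound, the difference vanishes unless $x,x'\in B(z,2h)$. On that ball both factors of $g_j(\cdot,z)$ are bounded and $C/h$-Lipschitz.

\begin{lem}\label{key}
Let $j\in\{0,1,2\}$, and let $f$ be measurable with $|f(e)|\le1+e^2$. Then
\[
\max_{x\in\mathcal X}\Bigl|\frac1N\sum_{s=1}^n g_j(x,X_s)f(\eps_s)-\overline S_j(x)\,\E f(\eps)\Bigr|=\OP(r_n).
\]
\end{lem}

\begin{proof}
Put $L=\sqrt{N/\log n}+n^{1/\chi}$ and $p=\chi\wedge2$. Then $L\log n/N\le r_n$, and $NL^{-p}\le\log n$ because $N\le n$. For $x\in\mathcal E$, let
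\[
W_s(x)=\frac{g_j(x,X_s)f(\eps_s)}L,\qquad
\overline W_s(x)=\frac{\E f(\eps)}L\int g_j(x,z)\,\nu_s(dz),\qquad
M=\sum_{s=1}^n(W_s-\overline W_s).
\]
The expression to be bounded is $LM(x)/N$. Since $f$ can be replaced by $-f$, it suffices to bound $\max_{\mathcal X}M$ from above by $\OP(\log n)$.

\medskip\noindent\emph{Step 1: a fixed curve.}
For fixed $x$ we have $\E_{s-1}W_s(x)=\overline W_s(x)$ and, by \eqref{g},
\[
\E_{s-1}|W_s(x)|^p\le V_s:=CL^{-p}\phi_s(h).
\]
Assumption~\ref{C} gives $\sum_sV_s=\OP(\log n)$. For every real $w$,
\[
e^{w\wedge1}\le1+w+|w|^p .
\]
Indeed, $e^w\le1+w+w^2$ on $[-1,1]$, while the right side is at least $3$ for $w>1$ and at least $1$ for $w<-1$. Together with $1+u\le e^u$, this shows that
\[
Z_s(x)=\exp\bigl\{(W_s(x)\wedge1)-\overline W_s(x)-V_s\bigr\}\qquad\text{satisfies}\qquad \E_{s-1}Z_s(x)\le1 .
\]
Since $\E|f(\eps)|^\chi<\infty$, we have $\max_{s\le n}|f(\eps_s)|=\oP(n^{1/\chi})$. So, with probability tending to one, $|W_s(x)|\le1$ and $|\overline W_s(x)|\le1$ for all $s$ and $x$. On this event,
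\begin{equation}\label{log}
M(x)\le\log\prod_{s\ne t}Z_s(x)+\sum_{s=1}^nV_s+2\qquad(x\in\mathcal E,\ 0\le t\le n),
\end{equation}
where no factor is omitted if $t=0$. The full product at $x_0$ has mean at most one, so $M(x_0)\le\OP(\log n)$.

\medskip\noindent\emph{Step 2: the observed curves.}
Fix $x$ and $t\ge1$. Like $Z_t(x)$, the variable $\mathbf 1_{\{d(x,X_t)<\eta\}}/\phi_t(\eta)$ is nonnegative and $\F_t$-measurable, with conditional mean at most one given $\F_{t-1}$. If we put it in place of $Z_t(x)$, the product of the $n$ factors still has mean at most one. Integrating over $x$ gives
\[
\E I_t\le1,\qquad\text{where}\quad I_t=\frac1{\phi_t(\eta)}\int_{B(X_t,\eta)}\ \prod_{s\ne t}Z_s(x)\,P(dx).
\]
By Markov's inequality, $I=\sum_tI_t=\OP(n)$. The ball $B(X_t,\eta)$ has mass at least $\phi(\eta)$, so it contains a point $x_t$ with
\[
\prod_{s\ne t}Z_s(x_t)\le I\,\max_{s\le n}\frac{\phi_s(\eta)}{\phi(\eta)}=\OP(n^{C+1}).
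\]
By \eqref{log}, $M(x_t)\le\OP(\log n)$. By \eqref{g},
\[
|M(X_t)-M(x_t)|\le\frac C{nL}\sum_{s=1}^n(1+\eps_s^2)=\OP(1).
\]
Neither bound depends on $t$ or on the choice of $x_t$, and adding them proves the lemma.
\end{proof}

\begin{lem}\label{smooth}
We have $\max_{x\in\mathcal X}\bigl\{|m_n(x)-m(x)|+|\sigma_n(x)-\sigma(x)|\bigr\}=\OP(r_n)$.
\end{lem}

\begin{proof}
All bounds below are uniform in $x\in\mathcal X$ and $s\le n$. By \eqref{g} and Assumption~\ref{C}, $\overline S_j=\OP(1)$. Lemma~\ref{key} with $f=1$ gives $S_j=\overline S_j+\oP(1)$. By Assumption~\ref{D}, the coefficients $a_0,a_1$ in \eqref{weights} are therefore $\OP(1)$, and $|w_s(x)|\le\OP(1)\,g_0(x,X_s)/N$. Lemma~\ref{key} with $f(e)=e$, $e^2-1$ and $1+e^2$ now yields
\begin{equation}\label{three}
\sum_sw_s\eps_s=\OP(r_n),\qquad \sum_sw_s\eps_s^2=1+\OP(r_n),\qquad \sum_s|w_s|(1+\eps_s^2)=\OP(1).
\end{equation}
If $w_s(x)\ne0$, then $d(x,X_s)<h$, so Assumption~\ref{B} gives
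\[
Y_s=m(x)+\sigma(x)\eps_s+\mathcal O(h^b)(1+|\eps_s|).
\]
Multiplying by $w_s(x)$, summing and using \eqref{three}, we get $m_n(x)=m(x)+\OP(r_n)$. This applies also at $X_s\in\mathcal X$. For the same indices $s$, it follows that
\[
\{Y_s-m_n(X_s)\}^2=U(x)\eps_s^2+\OP(r_n)(1+\eps_s^2).
\]
Summing again gives $U_n(x)=U(x)+\OP(r_n)$. Since $U\ge c$, we may take square roots.
\end{proof}

The last lemma concerns only the i.i.d.\ innovations and is classical; compare \citet[Theorem~3.2.5]{dHF}. We include a proof, which uses two standard facts on regular variation.
\begin{itemize}
\item If $G$ is measurable, $A$ has constant sign, $\rho<0$, and $\{G(vz)-G(z)\}/A(z)\to(v^\rho-1)/\rho$ for all $v>0$, then $G(\infty)$ exists and is finite. Moreover $G-G(\infty)\sim A/\rho$, and $|G-G(\infty)|$ is regularly varying with index $\rho$ \citep[Theorem~B.2.2]{dHF}.
\item If $H$ is regularly varying with index $\rho<0$, then $H(vz)/H(z)\to v^\rho$ uniformly in $v\ge1/2$ \citep[Theorem~1.5.2]{BGT}.
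\end{itemize}

\begin{lem}\label{iid}
Let $\widetilde\gamma$ be the Hill estimator computed from $\eps_1,\dots,\eps_n$. Then $\sqrt k(\widetilde\gamma-\gamma)\dto\mathcal N(\lambda/(1-\rho),\gamma^2)$. Moreover, there is $c_*>0$ such that each of
\[
\frac{\eps_{n-k:n}}{c_*z_n^\gamma},\qquad
\frac{\mu_{\tau_n}(\eps)}{c_*(\kappa_nz_n)^\gamma},\qquad
\frac{(1-\gamma)\,\mathrm{ES}_{\tau_n}(\eps)}{c_*(\kappa_nz_n)^\gamma}
\]
equals $1+\OP(k^{-1/2})$.
\end{lem}

\begin{proof}
By Assumption~\ref{A}, the first fact applies to $G(z)=\log\{z^{-\gamma}Q(z)\}$. With the second fact and \eqref{levels}, it gives
\begin{equation}\label{Q}
\log Q(vz_n)=\log c_*+\gamma\log(vz_n)+\frac{\lambda v^\rho/\rho+o(1)}{\sqrt k},\qquad\text{uniformly in }v\ge\tfrac12 ,
\end{equation}
where $c_*=e^{G(\infty)}$. This settles the last two ratios, since $\mu_{\tau_n}(\eps)=Q(\kappa_nz_n)$ and $\mathrm{ES}_{\tau_n}(\eps)=\int_1^\infty Q(v\kappa_nz_n)v^{-2}dv$.

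The other claims concern distributions, so we may write $\eps_t=Q(T_t)$ with i.i.d.\ variables satisfying $\mathbb P(T_t>z)=1/z$ for $z\ge1$. The variable $1/T_{n-k:n}$ has the $\mathrm{Beta}(k+1,n-k)$ law, so $V:=T_{n-k:n}/z_n=1+\OP(k^{-1/2})$ by Chebyshev's inequality. With \eqref{Q}, this settles the first ratio.

Given $T_{n-k:n}$, the $k$ ratios $T_{n-j+1:n}/T_{n-k:n}$ are distributed as the ordered values of independent copies $T'_1,\dots,T'_k$ of $T_1$ (R\'enyi's representation). Hence \eqref{Q} gives
\[
\sqrt k(\widetilde\gamma-\gamma)=\frac\gamma{\sqrt k}\sum_{j=1}^k(\log T'_j-1)+\frac{\lambda V^\rho}{\rho}\cdot\frac1k\sum_{j=1}^k\{(T'_j)^\rho-1\}+\oP(1).
\]
The first term converges to $\mathcal N(0,\gamma^2)$ because $\log T_1$ is standard exponential. The second tends to $\lambda/(1-\rho)$ in probability because $\E T_1^\rho=1/(1-\rho)$.
\end{proof}

\section*{Appendix B: Proof of main results}

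\subsection*{Proof of Theorem~\ref{main}}
\emph{Step 1: the largest residuals.}
By Lemma~\ref{smooth} and \eqref{rate}, there is $R_n=\oP(k^{-1/2})$ such that, with probability tending to one,
\[
\eps_t-R_n(1+|\eps_t|)\le\widehat\eps_t\le\eps_t+R_n(1+|\eps_t|),\qquad t=1,\dots,n .
\]
When $R_n<1$, both maps $e\mapsto e\pm R_n(1+|e|)$ are increasing, so the same inequalities hold between the order statistics. Since $\eps_{n-k:n}\to\infty$ in probability,
\[
\max_{0\le j\le k}\Bigl|\log\frac{\widehat\eps_{n-j:n}}{\eps_{n-j:n}}\Bigr|=\oP(k^{-1/2}).
\]
Thus $\widehat\gamma=\widetilde\gamma+\oP(k^{-1/2})$. Lemma~\ref{iid} gives the limit law of $\widehat\gamma$, and also $\widehat\eps_{n-k:n}=c_*z_n^\gamma\{1+\OP(k^{-1/2})\}$.

\medskip\noindent\emph{Step 2: extrapolation.}
Let $q$ be $\mu_{\tau_n}(\eps)$ or $\mathrm{ES}_{\tau_n}(\eps)$, let $\widehat q$ be its estimator, and evaluate all functions at $x_0$. By Step~1, Lemmas~\ref{smooth} and~\ref{iid}, and the relation $(1-\gamma)/(1-\widehat\gamma)=1+\OP(k^{-1/2})$,
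\[
\frac{\sigma_n\widehat q}{\sigma q}=\kappa_n^{\widehat\gamma-\gamma}\{1+\OP(k^{-1/2})\}
=1+\frac{\sqrt k(\widehat\gamma-\gamma)+\oP(1)}{v_n}.
\]
The second equality uses $v_n\log\kappa_n\sim\sqrt k$, $v_n\to\infty$ and $v_n=o(\sqrt k)$. Finally,
\[
\frac{m_n+\sigma_n\widehat q}{m+\sigma q}-1=\frac{m_n-m}{m+\sigma q}+\frac{\sigma q}{m+\sigma q}\Bigl(\frac{\sigma_n\widehat q}{\sigma q}-1\Bigr).
\]
Since $q\to\infty$ and $v_n(m_n-m)=\oP(1)$, this expression times $v_n$ equals $\sqrt k(\widehat\gamma-\gamma)+\oP(1)$. \qed

\subsection*{Proof of Proposition~\ref{implies}}
Numbered assumptions are those of CB. Assumptions~\ref{A} and~\ref{B} follow from their Assumptions~1, 2, 4(iv), 5 and 6(i)--(ii), and their bounds on $\sigma$. (Condition 5(ii) extends from $\mathcal C$ to $\mathcal E$, since $\mathcal C$ is dense and their $\beta$ is continuous.) Assumption~\ref{C} follows from their Assumption~3 at the radii $h$ and $h/n$. That assumption also states that $P(B(x,r))=\phi(r)$ for every $x$. Two points remain.

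\medskip\noindent\emph{Step 1: the third term of \eqref{rate}.}
A cover of $\mathcal C$ gives $J_n\phi(h)\ge1$. Also $J_n\ge2$ for large $n$, since otherwise $\mathcal C$ would have diameter $o(h)$ along a subsequence, contrary to \eqref{CB7}. So \eqref{CB41}(a) yields $\phi(h)=n^{-o(1)}$ and $\ell_n^2=o(\log n)$. Their Assumption~7(i) includes $Nh^2\to0$, so $\ell_n^{\chi-1}\ge\log n$ eventually, by \eqref{ell}. Hence $\chi>3$, and
\[
\sqrt k\,n^{1/\chi}\log n/N\le n^{1/\chi-1/2+o(1)}\to0 .
\]

\medskip\noindent\emph{Step 2: Assumption~\ref{D}.}
Unlike Assumption~\ref{C}, their Assumption~3 is strong enough to force $\nu_t=P$ on the Borel sets of $d$. We show this by the averaging argument for uniformly distributed measures \citep{Chr}. Let $D_t=\liminf_{i\to\infty}\phi_t(1/i)/\phi(1/i)$. Then $\limsup_n n^{-1}\sum_{t\le n}D_t\le1$ almost surely. For Lipschitz $f:\mathcal E\to[0,1]$, Fubini's theorem gives
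\[
\int f\,d\nu_t=\lim_{r\to0}\int f(x)\,\frac{\nu_t(B(x,r))}{\phi(r)}\,P(dx)\le D_t\int f\,dP .
\]
Applying this to $1$, $f$ and $1-f$, we get $|\int f\,d(\nu_t-P)|\le D_t-1$. By bounded convergence, the Ces\`aro means of $e_t=\E|\int f\,d(\nu_t-P)|$ tend to zero. But $e_t$ is nondecreasing, by stationarity and Jensen's inequality, so $e_t=0$. As $\phi>0$, the space is totally bounded, and countably many such $f$ determine a Borel law. Thus $\nu_t=P$ almost surely.

It follows that $\overline S_j(x)=\phi(h)^{-1}\int g_j(x,z)P(dz)$. The first part of \eqref{CB7}, with $|\beta|\ge cd$ from their Assumption~5(i), gives $\overline S_0\ge c$ and $\overline S_2\ge c$. The second part, with $|\beta|\le Cd$, gives
\[
\overline S_1(x)=-\frac1{h\phi(h)}\int_0^1K'(u)\int_{B(x,uh)}\beta(z,x)\,P(dz)\,du=o(1)
\]
uniformly in $x$. Assumption~\ref{D} follows. \qed

\subsection*{Proof of Proposition~\ref{sharp}}
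We have $N\asymp n^a$ in (i) and $N=n/2$ in (ii). In both cases we may take $\phi_t=\phi$ and $b=1$, and $\overline S_0$ is a positive constant. The positive assertions follow by taking $1/\chi$ close to $2\gamma$.

(i) Let $a<2\gamma$. The weights are nonnegative, sum to one and depend only on the covariates. Hence $\E m_n(x_0)^2\le1$ and $\E U_n(x_0)\le4$. Keeping only the term $s=t$ in $U_n(X_t)$ gives
\[
\widehat\eps_t^{\,2}\le1/w_t(X_t)\le\#\{s\le n:d(X_s,X_t)<h\}.
\]
By Chernoff's bound for the binomial law, the largest of these counts is $\OP(n^a)$. So $\Theta=\sigma_n(x_0)\widehat\eps_{n-k:n}/(c_*z_n^\gamma)$ tends to zero in probability. If the VaR limit held for both choices of $\kappa_n$, then $k^{\widehat\gamma-\gamma}\Theta$ and $k^{2(\widehat\gamma-\gamma)}\Theta$ would both tend to one in probability. Dividing the square of the first by the second would give $\Theta\to1$, a contradiction.

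(ii) Let $a>2-4\gamma$. Here $m_n(x)$ and $U_n(x)$ are the sample mean and variance of the group $\{t:X_t=x\}$, so $m_n(x)=\OP(n^{-1/2})$ and $U_n(x)\to1$ in probability. Suppose that the VaR limit held at both points. The ratio of the two estimators, after subtracting $m_n$ from each, would give
\[
U_n(0)-U_n(1)=\OP(1/v_n)=\oP(n^{2\gamma-1}).
\]
However, $\mathbb P(\eps^2>y)\sim Cy^{-1/(2\gamma)}$ with $1<1/(2\gamma)<2$, and the groups are independent given the covariates. By the stable limit theorem, $n^{1-2\gamma}\{U_n(0)-U_n(1)\}$ converges in law to the difference of two independent nondegenerate stable variables. This is a contradiction. \qed

\end{document}
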